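# Sharp Sample Sizes for Model Reference Search on Approximately Concave Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to polynomial factors, how many samples are needed to maximize an objective on the unit ball of $\Re^n$ whose optimality gap lies between $G$ and $\lambda G$ for an unknown convex function $G$. Such an objective may be discontinuous and may have infinitely many local maxima. When $G$ is an ellipsoidal distance to the optimum and evaluations are exact, a model reference algorithm with ellipsoidal models converges globally at a linear rate, with high probability, using about $\lambda^n$ samples per iteration. When $G$ is any 1-Lipschitz convex function and evaluations carry standard normal noise, about $\lambda^n\varepsilon^{-2}$ evaluations give an $\varepsilon$-optimal solution, by a method that is not computationally efficient. Here "about" hides factors polynomial in $n$, $\lambda$ and $\ln(1/\varepsilon)$. For $\varepsilon\le 1/(2n\lambda)$, no algorithm improves either total cost by more than such a factor. Finally, the base $\lambda$ drops to exactly $(\lambda+1/\lambda)/2$ if $G$ is the Euclidean distance to the optimum, the optimal value is known, and exact evaluations are available throughout $\Re^n$.

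**Keywords:** global optimization, model reference adaptive search (MRAS), sample complexity, approximately concave functions, simulation optimization.

## 1 Introduction

A model-based method for global optimization draws candidate solutions from a probability distribution and uses their performance to choose the next distribution. In the model reference adaptive search (MRAS) framework of Hu, Fu and Marcus (2005), this choice is a projection of an ideal *reference* distribution onto a tractable family of *models*. The references concentrate on the optimum by construction. The difficulty is to follow them with finitely many samples.

Hu, Fu and Marcus prove almost sure convergence for a Monte Carlo version whose sample size, on continuous problems, eventually grows geometrically. Their experiments suggest a linear rate of convergence, and they point out that the right sample size is hard to determine in advance. Later variants converge with polynomially growing or constant sample sizes (Hu and Hu 2011, Hu et al. 2014), but those results are also asymptotic. Sampling exactly from the level sets would take a number of iterations linear in the dimension (Zabinsky and Smith 1992). This leaves two questions. How many samples does it take to follow the references with an imperfect model? Could a different kind of algorithm do better?

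The closest finite-sample result is due to Awasthi et al. (2025). For nonconvex objectives lying between two quadratics with known curvature bounds, their variant of MRAS uses $\widetilde O(\ln(1/\varepsilon))$ evaluations, with constants that depend on the dimension and the geometry. Optimistic partitioning has a similar guarantee (Munos 2011). Malherbe and Vayatis (2016) and Hashimoto et al. (2018) obtain rates from learning theory when the ranking or the level sets belong to a given class.

A separate literature treats approximately convex functions. Random walk methods take polynomial time when the additive deviation from convexity is of order $\varepsilon/n$ (Applegate and Kannan 1991, Belloni et al. 2015). Singer and Vondrák (2015) and Risteski and Li (2016) prove that sufficiently large deviations force superpolynomial cost. To our knowledge, none of these works identifies the base of the exponential dependence on the dimension.

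We identify this base for objectives on the unit ball that satisfy

$$G(x)\le H^*-H(x)\le\lambda G(x),\tag{1}$$

where $H^*$ is the optimal value and $G$ is an unknown 1-Lipschitz convex function. The following statements omit factors polynomial in $n$, $\lambda$ and $\ln(1/\varepsilon)$.

(1) If $G(x)=\|A(x-x^*)\|$ for an unknown invertible matrix $A$, a rank-based model reference algorithm converges linearly, with high probability, using $\lambda^n$ exact evaluations per iteration. This follows from a general theorem in which the sample size is essentially proportional to a volume ratio measuring the misfit of the model family.

(2) For general $G$, $\lambda^n\varepsilon^{-2}$ evaluations with standard normal noise suffice. This bound counts evaluations only.

(3) For $\varepsilon\le1/(2n\lambda)$, both total costs are optimal among all algorithms. At such inverse polynomial accuracies, polynomially many evaluations therefore suffice exactly when $\lambda=1+O(n^{-1}\ln n)$.

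(4) If $G(x)=\|x-x^*\|$, $H^*$ is known, and (1) holds with exact evaluations on all of $\Re^n$, the optimal cost is $((\lambda+1/\lambda)/2)^n$.

For example, an objective whose gap lies between $Q$ and $\kappa Q$, for an unknown positive definite quadratic $Q$, costs $\kappa^{n/2}$ exact evaluations. Our first algorithm uses the parameter update of MRAS, but its models are uniform distributions and its threshold rule is different. We make no claim about the Gaussian version in the original paper.

Section 2 fixes notation and collects the tools. Sections 3 and 4 treat exact and noisy evaluations, Section 5 gives the lower bounds, and Section 6 treats the case of known shape. Section 7 lists open questions.

## 2 Background

Let $n\ge2$ and let $\mathcal X$ be the closed unit ball of $\Re^n$. We consider the problem

$$x^*\in\arg\max_{x\in\mathcal X}H(x),\qquad H^*:=H(x^*),$$

where $H$ is measurable. Volume is denoted by $|\cdot|$, and $B(x,r)$ is a closed Euclidean ball. The symbols $c_0,c_1,\dots$ and the constants in $O(\cdot)$ are absolute.

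**Definition 2.1** *For $\lambda\ge1$, the class $\mathcal C_\lambda$ consists of the objectives with $H^*\in[-1,1]$ that satisfy (1) for some 1-Lipschitz convex $G\ge0$. The subclass $\mathcal E_\lambda$ consists of those for which $G(x)=\|A(x-x^*)\|$ with $A$ invertible. An algorithm solves a class to accuracy $\varepsilon$ if, for every $H$ in the class, its output satisfies $H(\hat x)\ge H^*-\varepsilon$ with probability at least $2/3$.*

An *exact* evaluation returns $H(x)$. A *noisy* evaluation returns $H(x)$ plus an independent standard normal variable.

We use the Brunn–Minkowski and isodiametric inequalities. We also use John's theorem: a convex body lies in the $n$-fold dilate of its largest inscribed ellipsoid. Three further results are needed.

**F1** (Lovász and Simonovits 1993, Guédon 1999). Let $\nu$ be the uniform distribution on a convex body. Let $M$ be a centrally symmetric convex body, and let $M^t$ be its dilate by $t\ge1$ about its center. Then $1-\nu(M^t)\le(1-\nu(M))^{(t+1)/2}$.

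**F2** (Blumer et al. 1989). Consider a suitably measurable class of sets of Vapnik–Chervonenkis (VC) dimension at most $d\ge1$, and let $p,\delta\in(0,1/2]$. Draw at least $c_0p^{-1}(d\ln(1/p)+\ln(1/\delta))$ i.i.d. samples. With probability at least $1-\delta$, every set in the class of probability at least $p$ contains a sample.

**F3** (Payne and Weinberger 1960, Bebendorf 2003). If $Z$ is uniform on a convex body of diameter $\ell$ and $u$ is continuously differentiable, then $\operatorname{Var}u(Z)\le(\ell/\pi)^2E\|\nabla u(Z)\|^2$.

Finally, if $u$ is uniform on the unit sphere and $x\neq0$, then

$$P\big(\sin\angle(x,u)\le s\big)\le s^{n-1}.\tag{2}$$

Indeed, the squared sine has the $\mathrm{Beta}(\frac{n-1}2,\frac12)$ distribution, whose likelihood ratio with respect to $\mathrm{Beta}(\frac{n-1}2,1)$ is increasing.

## 3 Model Reference Search (Exact Evaluations)

### 3.1 Algorithm Description

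Let $\mathcal M$ be a suitably measurable family of centrally symmetric convex bodies, called models. Assume that it has VC dimension at most $d$ and is closed under dilation of each body about its center. We identify a model with its uniform distribution.

If a reference is uniform on a level set $L$, its Kullback–Leibler (KL) divergence from a model $M$ is $\ln(|M|/|L|)$ when $M$ covers $L$, and is infinite otherwise. The projection is thus a smallest enclosing model. Likewise, the weighted likelihood update of MRAS (Hu et al. 2005, equation (21)) returns a smallest model containing the elite samples, whatever their positive weights. We choose the elite set so that this model fits within a prescribed volume.

**Algorithm 1**

- **Initialization:** Specify a sample size $N$ and a model $M_0\supseteq\mathcal X$. Put $\rho=1-\frac1{4n}$ and $V_k=\rho^k|M_0|$.
- **For $k=0,1,\dots,T-1$:**
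  1. Let $M_k^+$ be the dilate of $M_k$ by $1+1/n$. Draw $N$ independent uniform points from $M_k^+$ and discard those outside $\mathcal X$.
  2. Rank the remaining points by decreasing $H$, breaking ties arbitrarily. Let $\hat x_{k+1}$ be the first, or the origin if there are none.
  3. Take the longest initial segment of the ranking that lies in a model of volume $V_{k+1}$. Let $M_{k+1}$ be such a model.

Enlarged bounding ellipsoids are familiar from nested sampling (Mukherjee et al. 2006). Here the enlargement has a precise role: it restores the coverage that is lost by fitting a finite sample.

### 3.2 Global Convergence

**Assumption A1.** There is a constant $\Lambda\ge|M_0|/|\mathcal X|$ and an increasing family of convex bodies $C(v)\subseteq\mathcal X$, $0<v\le|\mathcal X|$, with $|C(v)|=v$, such that the level set

$$\Big\{x\in\mathcal X:\ H(x)\ge\inf_{C(v)}H\Big\}$$

lies in a model of volume $\Lambda v$.

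**Remark 1:** We call $C(v)$ a *core*. The rest of the level set may be any measurable set, and may hold almost all of its volume. The algorithm never needs to recognize which samples lie in the core.

**Theorem 3.1** *Suppose that A1 holds, $\delta\in(0,1/2]$, and*

$$N\ge c_1n\Lambda\big(d\ln(n\Lambda)+\ln(T/\delta)\big).$$

*Then, with probability at least $1-\delta$,*

$$H(\hat x_k)\ge\inf_{C(V_k/\Lambda)}H,\qquad k=1,\dots,T.$$

**Proof:** Write $C_k=C(V_k/\Lambda)$. Then $|C_{k+1}|=\rho|C_k|$ and $|M_k^+|\le e\Lambda|C_k|$.

The class consisting of $C_{k+1}$ and the sets $C_{k+1}\setminus M$, $M\in\mathcal M$, has VC dimension at most $d+1$. Apply F2 at iteration $k$, conditionally on the past, with $p=1/(16en\Lambda)$ and confidence parameter $\delta/T$. With probability at least $1-\delta$, the following holds at every iteration: each set in the class that meets $M_k^+$ in volume at least $|C_k|/(16n)$ contains a sample. We work on this event and prove by induction that

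$$|C_k\setminus M_k|\le\tfrac14|C_k|.\tag{3}$$

This is clear for $k=0$. If it holds for $k$, then F1 gives

$$|C_k\setminus M_k^+|\le\tfrac14\,2^{-1/n}|C_k|\le\tfrac14\Big(1-\frac1{2n}\Big)|C_k|.\tag{4}$$

In particular $|C_{k+1}\cap M_k^+|\ge(\rho-\frac14)|C_k|$. Hence $C_{k+1}$ contains a sample, which gives the asserted bound for $\hat x_{k+1}$.

The samples with $H\ge\inf_{C_{k+1}}H$ form an initial segment of the ranking. By A1 they lie in a model of volume $V_{k+1}$, so step 3 retains all of them. Therefore $C_{k+1}\setminus M_{k+1}$ contains no sample, and it meets $M_k^+$ in volume less than $|C_k|/(16n)$. Together with (4), this yields

$$|C_{k+1}\setminus M_{k+1}|\le\Big(\frac14-\frac1{8n}+\frac1{16n}\Big)|C_k|=\tfrac14|C_{k+1}|,$$

which completes the induction. ∎

To use ellipsoids as models, we must allow for level sets that are cut by the boundary of $\mathcal X$. The next lemma shows that this costs only a factor linear in $n$.

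**Lemma 3.1** *Let $K$ be the intersection of $\mathcal X$ with an ellipsoid centered at a point $x^*\in\mathcal X$. Then $K$ lies in an ellipsoid of volume at most $14n|K|$.*

**Proof:** Write $K=\{q_1\le1,\ q_2\le1\}$, where $q_1(x)=\|x\|^2$ and $q_2$ is a positive definite quadratic form in $x-x^*$. By Brunn–Minkowski,

$$\psi(a,b):=\big|\{q_1\le1+a,\ q_2\le1+b\}\big|^{1/n}$$

is concave on the set of pairs for which the intersection is nonempty. The origin is interior to this set. Thus on this set

$$\psi(a,b)\le|K|^{1/n}(1+\alpha a+\beta b)\tag{5}$$

for some $\alpha,\beta$. These are nonnegative because $\psi$ is monotone, and not both zero because $\psi$ is unbounded.

Put $u=\alpha(q_1-1)$ and $v=\beta(q_2-1)$. Then $E=\{u+v\le0\}$ is an ellipsoid containing $K$. Taking $(a,b)=(q_1(x)-1,q_2(x)-1)$ in (5) shows that $u+v\ge-1$ everywhere. Since $u(x^*)\le0$, we get $v\ge v(x^*)\ge-1$.

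Let $x\in E$ and let $m$ be the midpoint of $x$ and $x^*$. Then $u(m)\le u(x)/2\le-v(x)/2$ and $v(m)\le v(x)/4$. Hence $-1\le-v(x)/4$, so $v\in[-1,4]$ on $E$.

It follows that $E$ is covered by $5n$ slices of the form $E\cap\{s-1/n\le v\le s\}$. On such a slice, $u\le1/n-s$. If $a$ and $b$ are the maxima of $q_1-1$ and $q_2-1$ on a nonempty slice, then $\alpha a+\beta b\le1/n$. By (5), the slice has volume at most $e|K|$. Thus $|E|\le5en|K|\le14n|K|$. ∎

**Corollary 3.1 (Ellipsoidal Envelopes)** *Let $G(x)=\|A(x-x^*)\|$ with $A$ invertible, and let $R=\max_{\mathcal X}G$. Suppose that*

$$\varphi(G(x))\le H^*-H(x)\le\varphi(\lambda G(x)),\qquad x\in\mathcal X,$$

*for a strictly increasing $\varphi$ with $\varphi(0)=0$. Run Algorithm 1 with all ellipsoids as models, $M_0=\mathcal X$, and*

$$N\ge c_2n^2\lambda^n\big(n^3\ln(2\lambda)+\ln(T/\delta)\big),\qquad\delta\in(0,1/2].$$

*Then, with probability at least $1-\delta$,*

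$$H^*-H(\hat x_k)\le\varphi\big(Re^{-k/(4n^2)}\big),\qquad k=1,\dots,T.$$

*In particular, $T=\lceil4n^2\ln(2/\varepsilon)\rceil$ and $\delta=1/3$ solve $\mathcal E_\lambda$ to accuracy $\varepsilon\in(0,1)$.*

**Proof:** Ellipsoids are sublevel sets of quadratic polynomials, so $d\le(n+1)(n+2)/2$. Let $C(v)=\{x\in\mathcal X:G(x)\le t\}$, with $t\le R$ chosen to give volume $v$.

A point with $H\ge\inf_{C(v)}H$ has $G\le\lambda t$. The set $\{x\in\mathcal X:G(x)\le\lambda t\}$ lies in $x^*+\lambda(C(v)-x^*)$, so its volume is at most $\lambda^nv$. By Lemma 3.1, A1 holds with $\Lambda=14n\lambda^n$.

Also $C(v)\supseteq x^*+(t/R)(\mathcal X-x^*)$, so $t\le R(v/|\mathcal X|)^{1/n}$. For $v=V_k/\Lambda$ this gives $\lambda t\le R\rho^{k/n}\le Re^{-k/(4n^2)}$. Now apply Theorem 3.1. For $\mathcal E_\lambda$ we have $\varphi(s)=s$ and $R\le2$. ∎

**Remark 2:** Quadratic envelopes with ratio $\kappa$ correspond to $\varphi(s)=s^2$ and $\lambda=\sqrt\kappa$. Every twice continuously differentiable objective with a unique, interior, nondegenerate global maximizer has such an envelope for some $\kappa$. The algorithm does not use $A$, $\varphi$ or $H^*$, and its sample size does not depend on the conditioning of $A$.

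**Remark 3:** For ellipsoids, step 3 can be carried out by bisection on the length of the segment. It is enough to compute minimum enclosing volumes within a factor of two, since the proof then applies with $2\Lambda$ in place of $\Lambda$. By Khachiyan (1996), the arithmetic work per sample is polynomial in $n$ and $\ln N$.

## 4 Model Reference Search (Noisy Evaluations)

We now allow an arbitrary convex $G$ as well as observation noise. Convex bodies have infinite VC dimension, so Theorem 3.1 does not apply to the family of all of them. Instead we sample from the level-set references of a running estimate of the objective.

The analysis combines minimax duality with the information argument of Russo and Van Roy (2016), as was done for convex functions by Bubeck et al. (2015), Bubeck and Eldan (2016) and Lattimore (2020). The new step is Lemma 4.1, which holds without concavity and loses only $\lambda^n$ times a polynomial.

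### 4.1 Algorithm Description

Call a triple $(h,a,G)$ *$\lambda$-admissible* if $h$ is a bounded measurable function on $\mathcal X$, $a\in\Re$, $G\ge0$ is continuous and convex, and

$$G\le a-h\le\lambda G.$$

We do not require $\min G=0$. Averages of $\lambda$-admissible triples are therefore $\lambda$-admissible.

Let $(\bar h,\bar a,\bar G)$ be such a triple, with $b:=\sup\bar h$ and $\Delta:=\bar a-b>0$. Put $\eta=1/(20n)$ and define

$$s_j=\frac\Delta2\big((1+\eta)^{j-1}-1\big),\qquad L_j=\{x\in\mathcal X:\bar h(x)\ge b-s_j\},\qquad j=0,\dots,J,$$

where $J$ is the first index with $L_J=\mathcal X$. Since $s_0<0$, the set $L_0$ is empty.

Let $P_j$ be the closed convex hull of $L_j$. When $|L_j|>0$, let $B_j$ be a linear map taking the unit ball to a translate of the John ellipsoid of $P_j$. Put $\omega=1/(100n^4\lambda^2)$. Let $\xi,\xi'$ be independent vectors whose coordinates are i.i.d. with density $\omega^{-1}\cos^2(\pi s/(2\omega))$ on $[-\omega,\omega]$.

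The *sampling model* $f$ of the triple chooses $j$ uniformly from $\{1,\dots,J\}$. It then returns one of the following, each with probability $1/3$:

- a uniform point $U$ of $L_j$;
- a uniform point of $P_j$;
- the perturbed point $U+B_j(\xi'-\xi)$, with $U$ uniform on $L_j$.

If $|L_j|=0$ or the point falls outside $\mathcal X$, it returns the origin.

**Algorithm 2**

- **Initialization:** Specify $\varepsilon$ and a prior on a finite set of $\lambda$-admissible triples whose functions $h$ take finitely many values.
- **Repeat:**
  1. Compute the posterior mean $(\bar h,\bar a,\bar G)$ and $\Delta=\bar a-\max\bar h$.
  2. If $\Delta\le\varepsilon/10$, return a maximizer of $\bar h$.
  3. Otherwise draw a point from the sampling model, make one noisy evaluation there, and update the posterior.

### 4.2 Global Convergence

The following lemma says that an objective with a better optimum than $\bar h$ must visibly disagree with $\bar h$.

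**Lemma 4.1** *With the notation above, let $(h,a,G)$ be $\lambda$-admissible, with $D:=a-b\ge\Delta/2$ and $\min G\le\eta D/(2\lambda)$. Then the set $W=\{x\in\mathcal X:|h(x)-\bar h(x)|\ge\eta D/2\}$ satisfies*

$$f(W)\ge\frac{c_3}{Jn^{12}\lambda^{n+4}}.$$

**Proof:** Put $t_j=D+s_j$, so that $L_j=\{a-\bar h\le t_j\}$. Since $D\ge\Delta/2$, we have $t_j\le(1+\eta)t_{j-1}$. Also $t_1=D$ and $t_0\ge D/2$. Define the convex cores

$$K_j=\{x\in\mathcal X:G(x)\le(1-\eta)t_j/\lambda\}.$$

On $K_j$ we have $a-h\le(1-\eta)t_j$. On $L_j\setminus W$ we have $G\le a-h\le t_j+\eta D/2$. Hence

$$K_j\setminus L_j\subseteq W,\qquad L_j\setminus W\subseteq\{G\le(1+\eta)t_j\}.\tag{6}$$

Let $z$ minimize $G$, so that $G(z)\le\eta t_j/\lambda$ for every $j$. By convexity, whenever $\tau\ge(1-2\eta)t_j/\lambda$,

$$\{G\le\tau\}\subseteq z+\frac{\lambda\tau}{(1-2\eta)t_j}(K_j-z).\tag{7}$$

In particular $|K_j|>0$. Since $(1-2\eta)^n\ge0.9$ and $(1+\eta)^n\le1.06$, (6) and (7) give

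$$|K_{j-1}|\ge0.9|K_j|,\qquad|L_j\setminus W|\le1.5\lambda^n|K_j|.\tag{8}$$

Fix the smallest $j$ with $|K_j\cap L_j|\ge\frac12|K_j|$. We have $1\le j\le J$, because $L_0=\emptyset$ and $L_J=\mathcal X$. Write $K,L,P,t$ for $K_j,L_j,P_j,t_j$.

If $W$ occupies more than half of $L$ or of $P$, then $f(W)\ge1/(6J)$ and we are done. Assume otherwise. By (8),

$$|L|\le3\lambda^n|K|.\tag{9}$$

*Case 1: $|K\cap L|\ge0.7|K|$.* By (8), $|K_{j-1}\cap L|\ge0.6|K|$. By the choice of $j$, $|K_{j-1}\cap L_{j-1}|<0.5|K|$. Applying (6) at level $j-1$ gives $|W\cap L|\ge0.1|K|$. By (9), $f(W)\ge1/(90J\lambda^n)$.

*Case 2: $0.5|K|\le|K\cap L|<0.7|K|$.* We first show that $K$ and $P$ have comparable shapes. We then show that the perturbation carries points from $L$ into $K\setminus L$.

On $L$ we have $\bar G\le\Delta+s_j\le2t$. By convexity the same bound holds on $P$, so $b-\bar h\le\lambda\bar G\le2\lambda t$ there. Consequently, on $P\setminus W$,

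$$G\le a-h\le D+2\lambda t+\eta D/2\le4\lambda t.$$

By (7), at least half of $P$ lies in a copy of $K$ dilated by $5\lambda^2$. Also, at least half of $K$ lies in $P$.

Let $w_Q$ denote the width of a convex body $Q$ in a given direction. If the largest perpendicular section of $Q$ has area $S$, the two cones over this section show that $|Q|\ge Sw_Q/n$. Therefore a convex body $Q'$ containing half of $Q$ satisfies $w_Q\le2nw_{Q'}$. It follows that, in every direction,

$$w_K\le2n\,w_P,\qquad w_P\le10n\lambda^2w_K.$$

Use coordinates in which $B_j$ is the identity, so that $2\le w_P\le2n$. Then $K$ has diameter at most $4n^2$, and all its widths are at least $1/(5n\lambda^2)$. By John's theorem, $K$ contains a ball of radius $1/(10n^2\lambda^2)$. Shrink $K$ toward the center of this ball by the factor $1-1/(10n)$, and call the result $K^-$. Then

$$|K^-|\ge0.9|K|,\qquad K^-+[-\omega,\omega]^n\subseteq K.$$

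Let $Z$ be uniform on $K^-$, and put $u(x)=\Pr(x+\xi\in L)$ and $m=E\,u(Z)$. The point $Z+\xi$ lies in $K$ and has density at most $1/(0.9|K|)$. Hence $m\le7/9$ and $1-m\le5/9$, which gives $m(1-m)\ge1/6$.

The score of the density of $\xi$ has mean zero and covariance $(\pi/\omega)^2I$. Differentiating $u$ and applying Cauchy–Schwarz gives $\|\nabla u\|^2\le(\pi/\omega)^2u(1-u)$. By F3,

$$\frac16\le\operatorname{Var}u(Z)+E[u(Z)(1-u(Z))]\le\Big(1+\frac{16n^4}{\omega^2}\Big)E[u(Z)(1-u(Z))].\tag{10}$$

On the other hand, substituting $x=Z+\xi$ for fixed $\xi,\xi'$ shows that

$$E[u(Z)(1-u(Z))]=\Pr(Z+\xi\in L,\ Z+\xi'\in K\setminus L)\le\frac{|L|}{|K^-|}\Pr(U+\xi'-\xi\in K\setminus L).$$

By (6), the last probability is at most $3Jf(W)$. Combining this with (9), (10) and the value of $\omega$ proves the lemma. ∎

**Theorem 4.1 (Convex Envelopes)** *For every $n\ge2$, $\lambda\ge1$ and $\varepsilon\in(0,1/2]$, some randomized algorithm solves $\mathcal C_\lambda$ to accuracy $\varepsilon$ with at most*

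$$T=\big\lceil c_4\,n^{16}\lambda^{n+6}\,\varepsilon^{-2}\ln^2(n\lambda/\varepsilon)\big\rceil$$

*noisy evaluations.*

**Proof:** **(1)** We first reduce to a finite class. Put

$$\lambda'=\lambda\Big(1+\frac1n\Big),\qquad r=\frac{\eta\varepsilon}{80\lambda'},\qquad\zeta=\min\Big\{\frac r{3n\lambda},\frac1{12T}\Big\}.$$

Fix a measurable map $x\mapsto[x]$ from $\mathcal X$ to a finite subset of $\mathcal X$, with $\|x-[x]\|\le\zeta$. The *rounding* of $H\in\mathcal C_\lambda$ is $h(x)=\zeta\lfloor H([x])/\zeta\rfloor$. There are finitely many roundings, and their values lie in a common interval of length $5\lambda$.

For each rounding $h$, choose one objective $H$ that produces it, with maximizer $x^*$ and envelope $G_0$. Put $a=H^*+r+\zeta$ and $G=G_0+r$. Since $G_0$ is 1-Lipschitz,

$$G\le a-h\le\lambda G_0+r+(\lambda+2)\zeta\le\lambda'G.$$

We obtain a finite set $\Theta$ of $\lambda'$-admissible triples. Label each triple by a point $Y$ within distance $r$ of its $x^*$, taken from a fixed $r$-net of $\mathcal X$ with at most $(3/r)^n$ points. Then $G(Y)\le2r$.

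**(2)** Fix any prior on $\Theta$ and run Algorithm 2 with factor $\lambda'$. Consider an iteration at which it does not stop, so that $\Delta>\varepsilon/10$ and $J=O(n\ln(\lambda/\varepsilon))$. All expectations in this paragraph and the next are posterior expectations. Let $(h_y,a_y,G_y)$ be the mean triple given $Y=y$, and put $D_y=a_y-b$. This triple is $\lambda'$-admissible and has $\min G_y\le2r$. By the choice of $r$, Lemma 4.1 applies whenever $D_y\ge\Delta/2$. Since $E D_Y=\Delta$,

$$E\big[D_Y^2I_{\{D_Y\ge\Delta/2\}}\big]\ge\Big(E\big[D_YI_{\{D_Y\ge\Delta/2\}}\big]\Big)^2\ge\frac{\Delta^2}4.$$

The observation at a point $x$ is sub-Gaussian with variance proxy $25\lambda^2/4+1\le8\lambda^2$. By the variational formula for KL divergence, its law given $Y=y$ has divergence at least $(h_y(x)-\bar h(x))^2/(16\lambda^2)$ from its unconditional law. The next point is drawn independently of $Y$. Hence the information that the next evaluation carries about $Y$ is at least

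$$\frac1{16\lambda^2}E\int(h_Y-\bar h)^2df\ \ge\ \frac1{16\lambda^2}\cdot\frac{\eta^2\Delta^2}{16}\cdot\frac{c_3}{Jn^{12}(\lambda')^{n+4}}\ \ge\ \iota:=\frac{c_5\varepsilon^2}{n^{15}\lambda^{n+6}\ln(\lambda/\varepsilon)}.$$

The total information about $Y$ is at most $n\ln(3/r)$. By the chain rule, the probability of not having stopped after $T$ evaluations is at most $n\ln(3/r)/(\iota T)$. This is at most $1/10$ if $c_4$ is large enough.

On stopping, the nonnegative variable $a-h(\hat x)$ has posterior mean at most $\varepsilon/10$. By Markov's inequality, the algorithm truncated at $T$ evaluations achieves $h(\hat x)\ge a-\varepsilon$ with failure probability at most $1/5$ under the prior.

**(3)** The vectors of failure probabilities of randomized algorithms with at most $T$ evaluations form a convex subset of $\Re^\Theta$. Suppose that none of these vectors had all its coordinates below $1/4$. A separating hyperplane would then give a prior under which every algorithm fails with probability at least $1/4$, contradicting part (2). Thus one algorithm fails with probability below $1/4$ on every member of $\Theta$.

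Given $H\in\mathcal C_\lambda$, run this algorithm, evaluating at $[x]$ when it requests $x$ and returning $[\hat x]$. Let $(h,a,G)\in\Theta$ correspond to the rounding of $H$. Each observation is within total variation distance $\zeta$ of a noisy observation of $h$. The failure probability is therefore at most $1/4+T\zeta\le1/3$.

For the maximizer $x^*$ of this $H$, we have $H^*\le h(x^*)+(\lambda+1)\zeta\le h(x^*)+r\le a$. On success, $H([\hat x])\ge h(\hat x)\ge a-\varepsilon\ge H^*-\varepsilon$. ∎

**Remark 4:** The same bound holds for exact evaluations, since the algorithm can add its own noise. Part (3) is an existence argument and gives no efficient implementation. We have not tried to reduce the polynomial factor.

## 5 Lower Bounds

We now show that the factor $\lambda^n$ is necessary for every algorithm. As in Singer and Vondrák (2015) and Risteski and Li (2016), the optimum is hidden in a random direction behind a radial function. Choosing the envelope in homogeneous coordinates makes the exponent match the upper bounds.

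**Theorem 5.1** *Let $n\ge2$, $\lambda\ge1$ and $0<\varepsilon\le1/(2n\lambda)$. Suppose that a randomized algorithm solves $\mathcal E_\lambda$ to accuracy $\varepsilon$ with at most $T$ evaluations. Then*

1. *$T+1\ge\lambda^{n-1}/5$ if the evaluations are exact;*
2. *$T\ge\lambda^{n-3}/(200n^2\varepsilon^2)$ if the evaluations are noisy.*

*Both bounds hold even if the algorithm is told $H^*$.*

**Proof:** Put $\tau=1/(n\lambda)$ and $\gamma=2\varepsilon/\tau\le1$. Write $\tilde x=(\tau,x)\in\Re^{n+1}$. For a unit vector $u\in\Re^n$, let $G_u(x)$ be the distance from $\tilde x$ to the line spanned by $\tilde u$.

This distance is the norm of the projection of $(0,x-u)$ orthogonally to $\tilde u$. The projection is injective on vectors with first coordinate zero, so $G_u(x)=\|A_u(x-u)\|$ with $A_u$ invertible and $\|A_u\|\le1$. Define

$$H_0(x)=-\gamma\|\tilde x\|,\qquad H_u(x)=-\gamma\min\{\|\tilde x\|,\lambda G_u(x)\}.$$

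Since $G_u(x)\le\|\tilde x\|$, we have $H_u\in\mathcal E_\lambda$, with envelope $\gamma G_u$ and optimal value zero. Since $H_0\le-2\varepsilon$, every $\varepsilon$-optimal point of $H_u$ belongs to $S_u=\{H_u\ne H_0\}$.

The point of the line through $\tilde u$ nearest to $\tilde x$ is $s\tilde u$ for some $|s|\le\|\tilde x\|$. It lies within $\tau\|\tilde x\|$ of $s(0,u)$. Therefore $x\in S_u$ implies

$$1-\frac{(x^Tu)^2}{\|\tilde x\|^2}<\Big(\frac1\lambda+\tau\Big)^2.$$

The left side is at least $\sin^2\angle(x,u)$, and it equals one for $x=0$. Let $u$ be uniform on the sphere. By (2), every fixed $x$ satisfies

$$P(x\in S_u)\le(1/\lambda+\tau)^{n-1}\le p:=e\lambda^{1-n}.\tag{11}$$

**(1)** Run the algorithm on $H_0$, stopping it after at most $T$ evaluations. Unless one of its queries or its output lies in $S_u$, the run on $H_u$ with the same random choices is identical and fails. Thus $2/3\le(T+1)p$, which gives the first bound.

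**(2)** Let $P_0$ and $P_u$ be the laws of the run under noisy evaluations of $H_0$ and $H_u$. On $\mathcal X$ we have $|H_u-H_0|\le\sqrt2\,\gamma I_{S_u}$. The chain rule and (11) bound the average KL divergence of $P_0$ from $P_u$ by $Tp\gamma^2$. Pinsker's inequality then gives

$$\frac23\le p+\sqrt{Tp\gamma^2/2}.$$

If $\lambda^{n-1}\ge17$, then $p\le1/6$, and hence $T\ge1/(2p\gamma^2)=\lambda^{n-3}/(8en^2\varepsilon^2)$.

If $\lambda^{n-1}<17$, use instead the two objectives $-2\varepsilon\|x\pm e_1\|$, where $e_1$ is a unit vector. They differ by at most $4\varepsilon$ and have disjoint $\varepsilon$-optimal sets. Pinsker's inequality gives $1/3\le\sqrt{4T\varepsilon^2}$. Thus $T\ge1/(36\varepsilon^2)$, which exceeds the stated bound in this case. ∎

Since $\mathcal E_\lambda\subseteq\mathcal C_\lambda$, Corollary 3.1 and Theorems 4.1 and 5.1 give the following characterization.

**Corollary 5.1** *Let $0<\varepsilon\le1/(2n\lambda)$. Up to factors polynomial in $n$, $\lambda$ and $\ln(1/\varepsilon)$, solving $\mathcal E_\lambda$ takes $\lambda^n$ exact evaluations, and solving $\mathcal C_\lambda$ takes $\lambda^n\varepsilon^{-2}$ noisy evaluations.*

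## 6 An Alternative Reference When the Shape Is Known

The objectives $H_u$ above, together with (11), extend to all of $\Re^n$. So neither knowledge of $H^*$ nor exact evaluations outside $\mathcal X$ can reduce the base $\lambda$. We now show that it does fall if the shape of the envelope is also known.

Let $\mathcal S_\lambda$ consist of the objectives on $\Re^n$ with a known optimal value and a maximizer $x^*\in\mathcal X$, for which $F:=H^*-H$ satisfies

$$\|x-x^*\|\le F(x)\le\lambda\|x-x^*\|,\qquad x\in\Re^n.\tag{12}$$

Cabello and Giannopoulos (2024) study this feedback with the distance traveled as the cost. Their upper and lower bounds are exponential in $n$, with different bases.

**Theorem 6.1** *Let $\mu=(\lambda+1/\lambda)/2$ and $\varepsilon\in(0,1/2]$, and allow exact evaluations throughout $\Re^n$. A deterministic algorithm solves $\mathcal S_\lambda$ to accuracy $\varepsilon$ with $O(n^2\mu^n\ln^2(n\lambda/\varepsilon))$ evaluations. Every randomized algorithm needs at least $\frac23\mu^{n-1}-1$ evaluations.*

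As in Section 4, the upper bound counts evaluations only. The reference will now be a distribution on the possible locations of $x^*$. The next lemma finds a way to split it.

**Lemma 6.1** *Let $g$ be a probability measure on $B(0,2)$ and let $r_0\in(0,1]$. Put $r_j=r_0(1+1/n)^j$, let $J$ be the first index with $r_J\ge8n$, and put $p=1/(2e^4J\mu^n)$. Then one of the following holds:*

1. *some ball of radius $r_0$ has mass at least $p$;*
2. *for some $r\ge r_0$, two balls of radius $r$ each have mass at least $p$, and their centers are more than $2\mu(1+1/n)r$ apart.*

**Proof:** Let $E_r=\{x:g(B(x,r))\ge p\}$ and define

$$\phi_j=\int\frac{|B(y,r_j)\cap E_{r_j}|}{|B(0,r_j)|}\,g(dy).$$

If the first alternative fails, then $\phi_0=0$. For $y\in B(0,2)$ we have $B(y,r_J-4)\subseteq E_{r_J}$, so $\phi_J\ge(1-4/r_J)^n\ge1/2$. Choose $j$ with $\phi_{j+1}-\phi_j\ge1/(2J)$, and put $r=(1+2/n)r_j$.

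Shrinking $B(y,r_{j+1})$ to $B(y,r_j)$ moves each point by at most $r_j/n$. It therefore maps points of $E_{r_{j+1}}$ into $E_r$. By Fubini's theorem,

$$\frac1{2J}\le\int\frac{|B(y,r_j)\cap(E_r\setminus E_{r_j})|}{|B(0,r_j)|}\,g(dy)=\int_{E_r\setminus E_{r_j}}\frac{g(B(x,r_j))}{|B(0,r_j)|}\,dx\le\frac{e^2p|E_r|}{|B(0,r)|}.$$

Thus $|E_r|\ge e^2\mu^n|B(0,r)|$. By the isodiametric inequality, $E_r$ has diameter at least $2\mu(1+2/n)r$, which gives the second alternative. ∎

**Proof of Theorem 6.1:** Put $r_0=\varepsilon/(2\lambda)$ and $\zeta=r_0/n$. Let $W$ be the set of points of $\mathcal X$ that satisfy (12), in the role of $x^*$, at all points evaluated so far. Let $g$ be uniform on $W^+=W+B(0,\zeta)$. Each round applies Lemma 6.1 to $g$.

In the first alternative, evaluate $F$ at the center $x$ of the ball. If $F(x)\le\varepsilon$, stop. Otherwise the updated $W$ misses $B(x,r_0+\zeta)$, so the updated $W^+$ misses $B(x,r_0)$.

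In the second alternative, enlarge both balls to radius $s=r+\zeta$. Translate coordinates so that their centers are $\pm z$. Then $\|z\|>\mu s$, so $\|z\|/s=(\ell+1/\ell)/2$ for some $\ell>\lambda$. Put $q=\frac{\ell^2-1}{\ell^2+1}z$. Expanding the squares shows that the enlarged balls are

$$\{y:\ell\|y-q\|\le\|y+q\|\}\qquad\text{and}\qquad\{y:\ell\|y+q\|\le\|y-q\|\}.$$

Evaluate $F$ at $q$ and at $-q$. If a point $y$ of the first ball and a point $y'$ of the second both remained in $W$, then

$$\|y+q\|\le F(-q)\le\lambda\|y'+q\|\le\frac\lambda\ell\|y'-q\|\le\frac\lambda\ell F(q)\le\frac{\lambda^2}\ell\|y-q\|\le\frac{\lambda^2}{\ell^2}\|y+q\|.$$

This is impossible because $\ell>\lambda$ and $y\ne-q$. So the updated $W^+$ misses one of the two balls of radius $r$.

Each round that does not stop thus multiplies $|W^+|$ by at most $1-p$. Since $W^+$ always contains $B(x^*,\zeta)$, there are at most $p^{-1}n\ln(2/\zeta)$ such rounds. As $J=O(n\ln(n\lambda/\varepsilon))$, the upper bound follows.

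For the lower bound, put $t=(\lambda^2-1)/(\lambda^2+1)$ and

$$F_0(x)=\sqrt{(1+t)(1+\|x\|^2)}.$$

For a unit vector $u$, let $F_u(x)$ be the point of the interval $[\|x-u\|,\lambda\|x-u\|]$ nearest to $F_0(x)$. If $|x^Tu|\le t\|x\|$, then

$$(1-t)(1+\|x\|^2)\le\|x-u\|^2\le(1+t)(1+\|x\|^2).$$

Since $(1+t)/(1-t)=\lambda^2$, it follows in this case that $F_u(x)=F_0(x)\ge1$. Because $\sqrt{1-t^2}=1/\mu$, (2) shows that a fixed $x$ has $F_u(x)\ne F_0(x)$ with probability at most $\mu^{1-n}$ for uniform $u$. The coupling in the proof of Theorem 5.1 gives $2/3\le(T+1)\mu^{1-n}$. ∎

**Remark 5:** For $\lambda=1+\delta$ with $\delta$ small, $\ln\lambda\sim\delta$ while $\ln\mu\sim\delta^2/2$. In the setting of this section, knowing the shape therefore moves the boundary of polynomial sample complexity from $\delta\asymp n^{-1}\ln n$ to $\delta\asymp\sqrt{n^{-1}\ln n}$.

## 7 Conclusions and Future Work

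For objectives whose level sets have convex cores, model reference search needs a sample size essentially proportional to the volume ratio between a model and a core. On ellipsoidal envelopes this ratio is $\lambda^n$ up to a factor linear in $n$, and no algorithm achieves a smaller base. The same base governs noisy optimization under arbitrary Lipschitz convex envelopes.

Three questions remain open. First, we do not know whether Theorem 4.1 can be attained with polynomial work per evaluation. Second, with exact evaluations and general convex envelopes, our bound is polynomial in $1/\varepsilon$; we have a logarithmic bound with base $\lambda$ only for ellipsoidal envelopes. Third, the matrices used in Section 5 have condition number of order $n\lambda$, whereas Section 6 treats condition number one. The optimal base under a fixed intermediate bound on the condition number is unknown.
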